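\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\esp}{E}
\DeclareMathOperator{\card}{card}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\sca}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Moments of the Decoupled Gaussian Chaos\\ by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We give a direct proof of Lata{\l}a's upper bound for the moments of a real
decoupled Gaussian chaos of arbitrary order. It uses Gaussian integration by
parts and the inequalities of Jensen and H\"older, and no supremum of a random
process has to be estimated. A small variation shows that the constant in the
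bound can be taken equal to $\sqrt3$, whatever the order.
\end{abstract}

\section{Introduction}

A theorem of Lata{\l}a~\cite{latala} determines, up to factors depending only
on $d$, the moments of the decoupled Gaussian chaos
\[ Z = \sum a_{n_1,\dotsc,n_d}\, g_{1,n_1} \dotsb g_{d,n_d} . \]
Here the coefficients are real and the $g_{i,n}$ are independent standard
Gaussian variables. The difficult half of the theorem is the upper bound,
stated below as Theorem~\ref{main}, and this note gives a short proof of it.
For $d=1$ the bound says that the $L_p$ norm of a standard Gaussian variable is
at most a multiple of $\sqrt p$. For $d=2$ it is the inequality of Hanson and
Wright~\cite{hanson-wright},
\[ \norm{Z}_{L_p} \leq C \bigl( \sqrt p\, \norm{a}_{\mathrm{HS}}
   + p\, \norm{a}_{\mathrm{op}} \bigr) . \]
In general there is one term for each partition of $\{1,\dotsc,d\}$. By
decoupling~\cite{pena-montgo}, the bound carries over to chaoses built on a
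single Gaussian sequence, provided the coefficients are symmetric and vanish
whenever two indices agree.

Lata{\l}a argues by induction on $d$. Conditioning on one of the Gaussian
vectors leaves a chaos of order $d-1$ with random coefficients, so he has to
control injective norms of a random tensor. Gaussian concentration reduces this
to the expected supremum of a Gaussian process, which he estimates by a
delicate chaining argument. Lehec~\cite{lehec} shortened this last step with
the majorizing measure theorem. The simplest earlier proof that we know of is
due to Aden-Ali~\cite{aden-ali}. He keeps the induction and the concentration
inequality, and bounds the supremum by combining the PAC-Bayesian lemma, a
consequence of the variational formula for relative entropy, with a second
moment computation for shifted chaoses. Meller~\cite{meller} has extended this
scheme to a large class of non-Gaussian variables. A preprint of
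Zhao~\cite{zhao}, of which we have seen only an extract, treats chaoses with
values in a Banach space, again by induction on the order.

We work with the chaos $Z$ itself and do not reduce its order. For $p$ even we
write $\esp Z^p = \esp (Z \cdot Z^{p-1})$ and remove all $d$ Gaussian factors
from the first $Z$ by integrating by parts. The chain rule then produces a sum
over the partitions of $\{1,\dotsc,d\}$, and this is the sum in Lata{\l}a's
bound. Indeed, each block of a partition costs a factor at most $p$, from
differentiating the power, and replaces one copy of $Z$ by a tensor of
derivatives of $Z$. By Jensen's inequality, the $L_p$ norm of that tensor is at
most $2p^{-1/2}\norm{Z}_{L_p}$. So each block contributes $2\sqrt p$ in all.
Chaining, entropy and concentration play no part. The estimate for random
tensors on which \cite{latala,lehec,aden-ali} rest is not needed either, and we
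recover it as a corollary.

The ingredients are classical. Integrating by parts against a power and closing
the estimate with H\"older's inequality is a familiar device in Stein's method,
see \cite{chatterjee} and \cite[Section~2.4]{lnp}, and see
\cite{nourdin-peccati} for integration by parts on Wiener chaos. With one
integration by parts and an induction, this device gives the hypercontractive
bound for even moments, as in \cite[Section~4.2]{galatan}. Our estimate for the
derivatives is a conditional form of the fact that, for $p\geq2$, the $p$-th
moment of a chaos is at least that of a Gaussian variable with the same
variance. For general homogeneous chaoses this is proved in \cite{ammp} ($p$
even) and \cite{galatan}. In the decoupled case it is elementary, and it is
essentially the simplest term of Lata{\l}a's \emph{lower} bound. Our
contribution is the observation that these two facts together give the upper
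bound.

\section{Notation and statement of the result}

\subsection{Tensors and partition norms}

We mostly follow the notation of \cite{lehec}. Write $[d]=\{1,\dotsc,d\}$ and
let $E_1,\dotsc,E_d$ be finite dimensional Euclidean spaces. For $I\subset[d]$,
let $E_I$ be the Euclidean tensor product of the spaces $E_i$, $i\in I$, with
$E_\emptyset=\R$. The Euclidean (Hilbert--Schmidt) norm of any of these spaces
is written $\abs{\cdot}$. If $J\subset I$, $B\in E_I$ and $x\in E_J$, then
$\sca{B,x}\in E_{I\setminus J}$ is the contraction of $B$ with $x$ along the
indices in $J$. For $J=I$ it is the scalar product.

Given $A\in E_{[d]}$ and a partition $\PP$ of $[d]$ into $\card\PP$ non-empty
blocks, set
\[ \norm{A}_\PP = \sup \Bigl\{ \Bigl\langle A, \bigotimes_{I\in\PP} x_I
   \Bigr\rangle ;\ x_I\in E_I,\ \abs{x_I}\leq 1 \Bigr\} , \]
where $\bigotimes_{I\in\PP}E_I$ is identified with $E_{[d]}$ by reordering the
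factors. By homogeneity, for arbitrary $x_I\in E_I$,
\begin{equation}
\label{norm}
\Bigl\lvert \Bigl\langle A, \bigotimes_{I\in\PP} x_I \Bigr\rangle \Bigr\rvert
\leq \norm{A}_\PP \prod_{I\in\PP} \abs{x_I} .
\end{equation}

\subsection{The moment bound}

Let $X_1,\dotsc,X_d$ be independent standard Gaussian vectors in
$E_1,\dotsc,E_d$, and put $X_I=\bigotimes_{i\in I}X_i$, with $X_\emptyset=1$.
The decoupled chaos with coefficients $A\in E_{[d]}$ is
\[ Z = \sca{A,X_{[d]}} . \]
For a random variable or random tensor $\xi$ we write
$\norm{\xi}_{L_p}=(\esp\abs{\xi}^p)^{1/p}$. Finally, let $m_p=\esp\abs{g}^p$,
where $g$ is a standard Gaussian variable. If $p=2r$ is a positive even integer,
then
\begin{equation}
\label{gauss}
m_p = \frac{(r+1)(r+2)\dotsb(2r)}{2^r} \geq \Bigl(\frac r2\Bigr)^r ,
\qquad\text{that is,}\qquad m_p^{1/p} \geq \frac{\sqrt p}{2} .
\end{equation}
The following is Lata{\l}a's upper bound, in the form of
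\cite[Theorem~1]{lehec}.

\begin{theorem}
\label{main}
For every $d\geq1$, every $A\in E_{[d]}$ and every real $p\geq1$,
\[ \norm{Z}_{L_p} \leq \alpha_d \sum_\PP p^{\frac{\card\PP}{2}} \norm{A}_\PP , \]
where $\PP$ ranges over the partitions of $[d]$ and $\alpha_d=8^{d/2}$.
\end{theorem}

The proof occupies Sections~\ref{sec-ibp} to~\ref{sec-derivative}. We record
two complements, neither of which is used in it. The first is proved in
Section~\ref{sec-constant}.

\begin{proposition}
\label{constant}
Theorem~\ref{main} remains true with $\alpha_d=\sqrt3$ for every $d$.
\end{proposition}

The second is the estimate for random tensors mentioned in the introduction
\cite[Theorem~2 and Corollary~3]{lehec}.

\begin{corollary}
\label{cor}
Let $k\geq1$ and $A\in E_{[k+1]}$. For every $p\geq1$,
\[ \Bigl( \esp \norm{\sca{A,X_{k+1}}}_{\{1\}\dotsb\{k\}}^p \Bigr)^{1/p}
   \leq \delta_k \sum_\PP p^{\frac{\card\PP-k}{2}} \norm{A}_\PP , \]
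where $\PP$ ranges over the partitions of $[k+1]$ and $\delta_k$ depends only
on $k$. In particular, for every $\tau\in(0,1)$,
\[ \esp \norm{\sca{A,X_{k+1}}}_{\{1\}\dotsb\{k\}}
   \leq \delta_k \sum_\PP \tau^{k-\card\PP} \norm{A}_\PP . \]
\end{corollary}

\begin{proof}
The interval $[p,2p]$ contains an even integer, so for the first inequality we
may assume that $p$ is even, at the price of changing $\delta_k$. Fix
$B\in E_{[k]}$ and unit vectors $x_i\in E_i$ such that
$\sca{B,x_1\otimes\dotsb\otimes x_k}=\norm{B}_{\{1\}\dotsb\{k\}}$. Given the
variables $\sca{X_i,x_i}$, $i\in[k]$, the conditional expectation of
$\sca{B,X_{[k]}}$ is $\norm{B}_{\{1\}\dotsb\{k\}}\prod_i\sca{X_i,x_i}$. Hence,
by Jensen's inequality,
\[ m_p^k\, \norm{B}_{\{1\}\dotsb\{k\}}^p \leq \esp\abs{\sca{B,X_{[k]}}}^p . \]
Apply this conditionally on $X_{k+1}$ to $B=\sca{A,X_{k+1}}$, take
expectations, and use \eqref{gauss} and Theorem~\ref{main} with $d=k+1$. The
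second inequality follows from the first with $p=\tau^{-2}$.
\end{proof}

\section{Integration by parts}
\label{sec-ibp}

For $I\subset[d]$ let
\[ Z_I = \sca{A,X_{[d]\setminus I}} \in E_I . \]
Since $Z$ is linear in each $X_i$, this is the tensor obtained by
differentiating $Z$ once with respect to each of the vectors $X_i$, $i\in I$.
It no longer depends on these vectors.

\begin{lemma}
\label{ibp}
For every real polynomial $f$,
\[ \esp \bigl[ Z f(Z) \bigr] = \sum_\PP \esp \Bigl[ f^{(\card\PP)}(Z)\,
   \Bigl\langle A, \bigotimes_{I\in\PP} Z_I \Bigr\rangle \Bigr] , \]
where $\PP$ ranges over the partitions of $[d]$.
\end{lemma}

\begin{proof}
In orthonormal bases we have
$Z=\sum a_{n_1,\dotsc,n_d}\,g_{1,n_1}\dotsb g_{d,n_d}$, where the $g_{i,n}$ are
the coordinates of $X_i$. Fix $(n_1,\dotsc,n_d)$, and write
$\partial_i=\partial/\partial g_{i,n_i}$ and
$\partial_I=\prod_{i\in I}\partial_i$. The formula
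$\esp[g\,h(g)]=\esp h'(g)$ holds for every polynomial $h$. Using it once in
each of the $d$ independent variables $g_{1,n_1},\dotsc,g_{d,n_d}$, we get
\[ \esp \bigl[ g_{1,n_1}\dotsb g_{d,n_d}\, f(Z) \bigr]
   = \esp \bigl[ \partial_1\dotsb\partial_d \bigl(f(Z)\bigr) \bigr] . \]
By the chain rule (Fa\`a di Bruno's formula),
\[ \partial_1\dotsb\partial_d \bigl(f(Z)\bigr)
   = \sum_\PP f^{(\card\PP)}(Z) \prod_{I\in\PP} \partial_I Z . \]
Indeed, each successive derivative $\partial_i$ falls either on the factor
involving $f$, and creates a new block $\{i\}$, or on a factor $\partial_IZ$,
and adds $i$ to the block $I$. Every partition arises exactly once in this way.
Now $\partial_IZ$ is the coordinate of $Z_I$ with index $(n_i)_{i\in I}$, so
multiplying by $a_{n_1,\dotsc,n_d}$ and summing gives the lemma.
\end{proof}

\section{Proof of Theorem~\ref{main}}
\label{sec-proof}

The only other fact we need is that the derivatives of $Z$ are smaller than $Z$
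in $L_p$. It is proved in the next section.

\begin{lemma}
\label{derivative}
For every non-empty $I\subset[d]$ and every real $p\geq2$,
\[ m_p \esp\abs{Z_I}^p \leq \esp\abs{Z}^p . \]
\end{lemma}

Suppose first that $p$ is an even integer, and let $M=\norm{Z}_{L_p}$. This
number is finite, and we may assume that it is not zero. Apply Lemma~\ref{ibp}
to $f(z)=z^{p-1}$. The derivative $f^{(k)}$ vanishes if $k\geq p$, and satisfies
$\abs{f^{(k)}(z)}\leq p^k\abs{z}^{p-1-k}$ otherwise. Writing $k=\card\PP$ and
using \eqref{norm}, we obtain
\[ M^p \leq \sum_{\PP \,:\, k<p} p^k\, \norm{A}_\PP\,
   \esp \Bigl[ \abs{Z}^{p-1-k} \prod_{I\in\PP} \abs{Z_I} \Bigr] . \]
The bracket is a product of $p-1$ factors, so by H\"older's inequality its
expectation is at most the product of their $L_p$ norms. By
Lemma~\ref{derivative} and \eqref{gauss} we have
$\norm{Z_I}_{L_p}\leq 2M/\sqrt p$, so this product is at most
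$M^{p-1}(2/\sqrt p)^k$. Dividing by $M^{p-1}$ gives
\[ \norm{Z}_{L_p} \leq \sum_\PP (4p)^{\frac{\card\PP}{2}} \norm{A}_\PP . \]
For arbitrary $p\geq1$, choose an even integer $p'\in[p,2p]$. Then
\[ \norm{Z}_{L_p} \leq \norm{Z}_{L_{p'}}
   \leq \sum_\PP (8p)^{\frac{\card\PP}{2}} \norm{A}_\PP , \]
and the theorem follows because $\card\PP\leq d$. \qed

\section{Proof of the derivative estimate}
\label{sec-derivative}

Pick $i\in I$. We have $Z=\sca{Z_{\{i\}},X_i}$, and $X_i$ is independent of
$Z_{\{i\}}$. So, given $Z_{\{i\}}$, the variable $Z$ is a centered Gaussian with
variance $\abs{Z_{\{i\}}}^2$, and
\[ \esp\abs{Z}^p = m_p \esp\abs{Z_{\{i\}}}^p . \]
Next, $Z_{\{i\}}=\sca{Z_I,X_{I\setminus\{i\}}}$. The tensor
$X_{I\setminus\{i\}}$ is independent of $Z_I$ and its coordinates are
orthonormal in $L_2$, so
\[ \esp \bigl( \abs{Z_{\{i\}}}^2 \bigm| Z_I \bigr) = \abs{Z_I}^2 . \]
Since $p\geq2$, Jensen's inequality gives
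$\esp\abs{Z_I}^p\leq\esp\abs{Z_{\{i\}}}^p$. This proves Lemma~\ref{derivative},
and the proof of Theorem~\ref{main} is complete. \qed

\section{Proof of Proposition~\ref{constant}}
\label{sec-constant}

We repeat the argument of Section~\ref{sec-proof}, but integrate out one
Gaussian vector before using H\"older's inequality. If $1\leq p\leq2$ there is
nothing to prove, since $\norm{Z}_{L_p}\leq\norm{Z}_{L_2}=\abs{A}$, which is
the norm attached to the partition with one block. Let $p>2$, and let $q\geq3$
be the odd integer with $p\leq q+1<p+2$.

Let $\PP$ have $k\leq q$ blocks, and let $i\in I\in\PP$. Neither $Z_I$ nor
$Z_{\{i\}}$ depends on $X_i$. Integrating in $X_i$, then using H\"older's
inequality and Lemma~\ref{derivative} with exponent $q$, we get
\[ \esp \bigl[ \abs{Z}^{q-k}\abs{Z_I}^k \bigr]
   = m_{q-k} \esp \bigl[ \abs{Z_{\{i\}}}^{q-k}\abs{Z_I}^k \bigr]
   \leq \frac{m_{q-k}}{m_q} \esp\abs{Z}^q . \]
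Moreover $\prod_{I\in\PP}\abs{Z_I}\leq\frac1k\sum_{I\in\PP}\abs{Z_I}^k$. So
Lemma~\ref{ibp} with $f(z)=z^q$ and \eqref{norm} give
\begin{equation}
\label{refined}
\esp Z^{q+1} \leq \bigl(\esp\abs{Z}^q\bigr)
  \sum_{\PP \,:\, \card\PP\leq q} c_{\card\PP} \norm{A}_\PP ,
\qquad c_k = \frac{q!}{(q-k)!}\,\frac{m_{q-k}}{m_q} .
\end{equation}
For $j\geq1$, the Cauchy--Schwarz inequality yields
$j\,m_{j-1}=m_{j+1}\leq\sqrt{m_jm_{j+2}}=\sqrt{j+1}\,m_j$. Therefore
\[ c_k = \prod_{j=q-k+1}^{q} \frac{j\,m_{j-1}}{m_j}
   \leq \prod_{j=q-k+1}^{q} \sqrt{j+1} \leq \sqrt3\, p^{k/2} , \]
where the last step uses $q+1\leq2p$, $q\leq 3p/2$ and $q-1\leq p$. Since
$\esp\abs{Z}^q\leq\norm{Z}_{L_{q+1}}^q$, inequality \eqref{refined} now gives
\[ \norm{Z}_{L_p} \leq \norm{Z}_{L_{q+1}}
   \leq \sqrt3 \sum_\PP p^{\frac{\card\PP}{2}} \norm{A}_\PP , \]
as claimed. \qed

\end{document}
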